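\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\eps}{\epsilon}
\newcommand{\ti}{{2\to\infty}}

\begin{document}

\title{An Elementary Proof of the Error Rate of Mixed-SCORE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixed-SCORE is a spectral method for estimating the membership vectors $\pi_1,\ldots,\pi_n$ of a network with $K$ overlapping communities. Jin, Ke and Luo derived its error rate in the Degree-Corrected Mixed-Membership (DCMM) model, allowing severe degree heterogeneity, weak signals and a growing $K$. The hard part is a row-wise bound for the leading eigenvectors, which they obtained by modifying a leave-one-out argument. We give a short proof of their theorem, with the same assumptions and the same rate. The only probabilistic step is a count of walks, in which each step is labeled as either new or old. This count controls all powers of the noise matrix as well as its spectral norm, and the eigenvector bound follows by summing a geometric series. Beyond basic linear algebra, we quote only the inequalities of Markov and Weyl.
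\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

In a social network, a node often belongs to several communities, and some nodes have far more links than others. The DCMM model captures both features. For this model, \citet{JKL} introduced Mixed-SCORE, which reads the memberships off a simplex formed by entry-wise ratios of the leading eigenvectors of the adjacency matrix $A$. Since the method divides by individual entries of an eigenvector, its analysis needs an error bound for every row of the eigenvector matrix.

Write $A=\Omega+E$, where $\Omega$ is the low-rank signal and $E$ is the noise. The obstacle to row-wise bounds is that the empirical eigenvectors depend on $E$. Two lines of work address it.

The first is the {\it leave-one-out} method of \citet{AFWZ}, which compares $A$ with $n$ auxiliary matrices, each missing one node. \citet{JKL} follow this line. As the general theorem of \citet{AFWZ} is too weak for weak signals, they reopen its proof. They then split the spectrum into groups and verify the hypotheses of the modified theorem, using the norm bound of \citet{BvH} and a concentration function assembled from two Bernstein bounds. Later analyses of DCMM aim at finer results and use more elaborate tools, such as leave-one-out for the graph Laplacian \citep{KW} and eigenvector expansions for inference \citep{BFH}.

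The second is the {\it Neumann series} method, which expands the eigenvectors in powers of $E$ \citep{EKYY,EBW,CTP,MSC}. Its algebra is simple, but the bounds in these papers do not yield the rate of Mixed-SCORE. They pay a factor $(\log n)^{a}$ with $a>1$ for each power of $E$, and so require degrees above $\log^2n$. In the version closest to ours \citep{CTP}, the nonzero eigenvalues of $\Omega$ are also assumed to be of the same order, and a factor $\sqrt K$ is lost.

We show that the second method, with a very crude moment bound, recovers the whole theorem.

\subsection{A motivating example: One community}

Suppose all edge probabilities equal $d/n$, so that $\Omega=d\,\xi\xi'$ with $\xi=n^{-1/2}{\bf 1}_n$. Let $(\hat\lambda,\hat\xi)$ be the leading eigenpair of $A$. Since $(\hat\lambda I-E)\hat\xi=\Omega\hat\xi$ is a multiple of $\xi$, we have, whenever $\|E\|<\hat\lambda$,
\[
\hat\xi\;\propto\;\xi+\hat\lambda^{-1}E\xi+\hat\lambda^{-2}E^2\xi+\cdots .
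\]
On the right, $E$ acts only on a non-random vector. If $\|E^s\xi\|_\infty\le\tau^s\|\xi\|_\infty$ for all $s$, with $\tau\le\hat\lambda/2$, then the series has entry-wise relative error at most $2\tau/\hat\lambda$. As $\hat\lambda\approx d$, the rate $\sqrt{\log(n)/d}$ follows once we can take $\tau\asymp\sqrt{d\log n}$.

\subsection{Main results and contributions}

We prove the main theorem of \citet[Theorem 3.2]{JKL}, stated below as Theorem~\ref{thm:main}, with no loss in any parameter or logarithmic factor. Let $d$ be the largest row sum of $\Omega$, and let $\|\cdot\|_\ti$ denote the largest Euclidean norm of a row. The proof has three ingredients.
\begin{itemize}
\item {\it A count of walks.} If $d\ge\log n$ and $U$ is a fixed matrix, then with high probability $\|E^sU\|_\ti\le(C\sqrt{d\log n})^s\|U\|_\ti$ for all $s\ge0$. The number of columns of $U$ plays no role. Hence nothing is lost as $K$ grows, and the choice $U=I_n$ bounds $\|E\|$.
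\item {\it One series for all $K$ eigenvectors.} The eigenvalue equation itself shows that the coefficient matrix of the series is nearly orthogonal. No condition number appears, and positive and negative eigenvalues need not be separated.
\item {\it A comparison of $d$ with the top eigenvalue.} The first eigenvector is the denominator of the ratios, so it needs a bound that is better by $\sqrt K$. This comes from the nonnegativity of $\Omega$.
\end{itemize}
The first two ingredients have close precedents, which Remark 2 describes. The model, the algorithm, the simplex geometry and the theorem are due to \citet{JKL}. Our Lemma~\ref{lem:oracle} and the passage from vertices to memberships in Appendix~\ref{app:rate} condense their elementary arguments, which we include to keep the proof complete.

Section~\ref{sec:method} recalls the model and the method, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} is a brief discussion. The proofs are in Appendices~\ref{app:oracle}--\ref{app:rate}.

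\section{The model and the spectral method}\label{sec:method}

\subsection{The DCMM model}

There are $n$ nodes and $K\ge2$ communities. Node $i$ has a degree parameter $\theta_i>0$ and a probability vector $\pi_i\in\mathbb R^K$. The matrix $P\in\mathbb R^{K\times K}$ is symmetric and nonnegative, with unit diagonal. Put $\theta=(\theta_1,\ldots,\theta_n)'$, $\Theta=\diag(\theta)$, $\Pi=[\pi_1,\ldots,\pi_n]'$ and
\[
\Omega=\Theta\Pi P\Pi'\Theta .
\]
The adjacency matrix $A$ is symmetric with zero diagonal, and the entries $A_{ij}\sim\mathrm{Bernoulli}(\Omega_{ij})$, $i<j$, are independent. Thus $E=A-\Omega$ has centered off-diagonal entries and a non-random diagonal.

\subsection{The simplex structure}

Under the assumptions of Section~\ref{sec:theory}, $\Omega$ has rank $K$ (Lemma~\ref{lem:oracle}). Write $\Omega=\Xi\Lambda\Xi'$, where $\Xi=[\xi_1,\ldots,\xi_K]=[\xi_1,\Xi_0]$ has orthonormal columns and $\Lambda=\diag(\lambda_1,\ldots,\lambda_K)=\diag(\lambda_1,\Lambda_0)$. Eigenvalues are always indexed in decreasing order of magnitude.

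The matrices $\Xi$ and $\Theta\Pi$ have the same column space. So $\Xi=\Theta\Pi B$ for a nonsingular $B$, and then $P=B\Lambda B'$. By Lemma~\ref{lem:oracle}, the sign of $\xi_1$ can be chosen to make both $\xi_1$ and the first column $b_1$ of $B$ positive. With $e_i$ the standard basis vectors, define $r_i,v_k\in\mathbb R^{K-1}$ by
\[
e_i'\Xi=\xi_1(i)\,(1,r_i'),\qquad e_k'B=b_1(k)\,(1,v_k').
\]
The $r_i$ are the SCORE ratios of \citet{Jin}. Row $i$ of $\Xi=\Theta\Pi B$ and the diagonal of $P=B\Lambda B'$ give
\begin{equation}\label{eq:simplex}
r_i=\sum_{k=1}^Kw_i(k)v_k,\qquad w_i(k):=\frac{b_1(k)\pi_i(k)}{b_1'\pi_i},\qquad b_1(k)^{-2}=\lambda_1+v_k'\Lambda_0v_k .
\end{equation}
Each $w_i$ is a probability vector. Hence all $r_i$ lie in the {\it Ideal Simplex} with vertices $v_1,\ldots,v_K$, and a pure node of community $k$ (one with $\pi_i=e_k$) sits at $v_k$.

\subsection{The Mixed-SCORE algorithm}

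Let $\hat\Lambda=\diag(\hat\lambda_1,\ldots,\hat\lambda_K)=\diag(\hat\lambda_1,\hat\Lambda_0)$ hold the $K$ leading eigenvalues of $A$, and let $\hat\Xi=[\hat\xi_1,\ldots,\hat\xi_K]=[\hat\xi_1,\hat\Xi_0]$ hold corresponding orthonormal eigenvectors.
\begin{itemize}
\item {\it SCORE step.} For $1\le k\le K-1$, let $\hat r_i(k)$ be the ratio $\hat\xi_{k+1}(i)/\hat\xi_1(i)$, truncated to $[-T,T]$.
\item {\it Vertex hunting (VH) step.} Compute vertex estimates $\hat v_1,\ldots,\hat v_K$ from $\hat r_1,\ldots,\hat r_n$.
\item {\it Reconstruction step.} Put $\hat b_1(k)=(\hat\lambda_1+\hat v_k'\hat\Lambda_0\hat v_k)^{-1/2}$. Find $\hat w_i$ with $\sum_k\hat w_i(k)\hat v_k=\hat r_i$ and $\sum_k\hat w_i(k)=1$. Set $\hat\pi_i^*(k)=\max\{0,\hat w_i(k)/\hat b_1(k)\}$ and return $\hat\pi_i=\hat\pi_i^*/\|\hat\pi_i^*\|_1$.
\end{itemize}
If an operation is undefined, the algorithm may return arbitrary probability vectors.

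\section{Theoretical properties}\label{sec:theory}

All parameters, including $K$, may depend on $n$, and $n$ is assumed large. We write $\|\cdot\|$ for the Euclidean or spectral norm. Let $\theta_{\max}$, $\theta_{\min}$ and $\bar\theta$ be the maximum, minimum and mean of the $\theta_i$. Define
\begin{equation}\label{eq:err}
\rho=\frac{\theta_{\max}}{\theta_{\min}},\qquad err_n=\rho\,\frac{\sqrt{\theta_{\max}\|\theta\|_1\log n}}{\|\theta\|^2},\qquad G=\frac{K}{\|\theta\|^2}\,\Pi'\Theta^2\Pi .
\end{equation}
This is the $err_n$ of \citet{JKL}, written in terms of norms. The following four assumptions are also theirs.

\medskip\noindent
{\bf Assumption 1.} $\theta_{\max}\le C$ and $err_n\to0$.

\smallskip\noindent
{\bf Assumption 2.} $\max_{k,\ell}P_{k\ell}$, $\|G\|$ and $\|G^{-1}\|$ are at most $C$.

\smallskip\noindent
{\bf Assumption 3.} For a constant $c_1\in(0,1)$ and some $\beta_n\in(0,1)$,
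\[
|\lambda_2(PG)|\le(1-c_1)\lambda_1(PG),\qquad c_1\beta_n\le|\lambda_K(PG)|\le|\lambda_2(PG)|\le\beta_n/c_1 .
\]

\noindent
{\bf Assumption 4.} The leading right eigenvector $\eta_1$ of $PG$ is positive, with $\max_k\eta_1(k)\le C\min_k\eta_1(k)$.

\medskip
Below, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on the constants in these assumptions and in Definition 1. A vector or matrix is $O(x)$ if its norm is at most $Cx$. We abbreviate
\[
\gamma_n=K\beta_n^{-1}err_n,\qquad \delta_n=\sqrt K\gamma_n=K^{3/2}\beta_n^{-1}err_n .
\]

\subsection{A large-deviation bound for the ratios}

\begin{thm}[Row-wise bound]\label{thm:rows}
Let Assumptions 1--4 hold and $\sqrt{K\log n}\le T\le\infty$. There is a constant $c_0>0$ with the following property. If $\gamma_n\le c_0$, then with probability at least $1-4n^{-4}$ some orthogonal matrix $H$ satisfies
\begin{equation}\label{eq:rows}
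\max_{1\le i\le n}\|H\hat r_i-r_i\|\le C\delta_n .
\end{equation}
\end{thm}

{\bf Remark 1} {\it (The condition $\gamma_n\le c_0$)}. This condition says that $\delta_n$ is small compared with the diameter of the simplex, which is of order $\sqrt K$. It is {\it not} needed in Theorem~\ref{thm:main}. Theorem 3.1 of \citet{JKL} states \eqref{eq:rows} without it, but some restriction is implicit there. Indeed, take $n=K^2$ pure nodes in $K$ equal communities, with $\theta_i^2=\log^2(n)/n$ and $P_{k\ell}=1/K$ for $k\ne\ell$. Assumptions 1--4 hold, yet the expected degrees tend to $0$. Most nodes are then isolated, and their ratios are $0/0$.

\medskip
{\bf Remark 2} {\it (Comparison with earlier series arguments)}. The matrix series \eqref{eq:series} that we use appears in \citet{CTP}, as does the use of the spectral norm for high powers. Bounding the entries of $E^su$ by moments goes back to \citet[Lemma 7.10]{EKYY}. A cost of only $\sqrt{\log n}$ per power was obtained by \citet{CCF} for non-symmetric noise, and by \citet{WBF} for graphs with degrees of order at least $\log^3n$. We borrow the device of keeping the product of the power and the moment order near $\log n$; see \citet{CCF} and \citet{CLQH}. Classifying steps by first use is classical \citep{FK}, and summing variances along such steps is as in \citet{BvH}. Lemma~\ref{lem:walks} combines these ideas in a form that allows symmetric noise, arbitrary variances, logarithmic degrees and any number of columns. Its proof does not enumerate the shapes of walks.

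\subsection{The rate of Mixed-SCORE}

{\bf Definition 1} {\it (Efficient VH)}. The VH step is efficient if, after relabeling its output,
\[
\max_k\|H\hat v_k-v_k\|\le C\max_i\|H\hat r_i-r_i\|,
\]
where $H$ is an orthogonal matrix satisfying \eqref{eq:rows}.

\medskip
Any such $H$ may be used, with any fixed constant in \eqref{eq:rows}. In particular, it may be the matrix constructed by \citet{JKL}, so every VH step that is efficient in their sense is covered. Nothing is required when no such $H$ exists. The coordinates of $\hat\pi_i$ are relabeled along with the vertices.

\begin{thm}[Error of Mixed-SCORE]\label{thm:main}
Let Assumptions 1--4 hold, let $T$ be as in Theorem~\ref{thm:rows}, and let the VH step be efficient. With probability at least $1-4n^{-4}$, we have $\max_i\|\hat\pi_i-\pi_i\|_1\le CK^{3/2}\beta_n^{-1}err_n$. Consequently,
\[
\mathbb E\Bigl[\frac1n\sum_{i=1}^n\|\hat\pi_i-\pi_i\|^2\Bigr]\le CK^3\beta_n^{-2}err_n^2+o(n^{-2}).
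\]
When $\theta_{\max}\le C\theta_{\min}$, the right side is at most $CK^3(n\bar\theta^2\beta_n^2)^{-1}\log n+o(n^{-2})$.
\end{thm}

The range of $T$ is the one in Theorem 3.1 of \citet{JKL}, on which their Theorem 3.2 rests. The bounds in expectation are unchanged if efficiency fails on an event of probability $o(n^{-2})$.

\section{Discussion}\label{sec:disc}

The rate in Theorem~\ref{thm:main} already contains a factor $\sqrt{\log n}$ through $err_n$. One can therefore afford this factor for the spectral norm and for every power of the noise, and at this precision a crude count of walks is enough. The Bernoulli distribution enters only through independence, boundedness and the row sums of the variances.

We have not revisited the other results of \citet{JKL}, such as the efficiency of particular VH algorithms or the faster rates under extra conditions on $\Pi$. The latter have no logarithmic factor and use the sharper bound $\|E\|=O(\sqrt d)$, which our count does not give.

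{\small
\begin{thebibliography}{99}
\bibitem[Abbe et al.(2020)]{AFWZ} Abbe, E., Fan, J., Wang, K. and Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. {\it Ann. Statist.} 48, 1452--1474.
\bibitem[Bandeira and van Handel(2016)]{BvH} Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. {\it Ann. Probab.} 44, 2479--2506.
\bibitem[Bhattacharya et al.(2023)]{BFH} Bhattacharya, S., Fan, J. and Hou, J. (2023). Inferences on mixing probabilities and ranking in mixed-membership models. arXiv:2308.14988.
\bibitem[Cape et al.(2019)]{CTP} Cape, J., Tang, M. and Priebe, C. E. (2019). Signal-plus-noise matrix models: eigenvector deviations and fluctuations. {\it Biometrika} 106, 243--250.
\bibitem[Chen et al.(2026)]{CLQH} Chen, Q., Li, W., Qin, M. and Hou, J. (2026). A spectral theory of normalized corrected GNN propagation. arXiv:2606.23572.
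\bibitem[Chen et al.(2021)]{CCF} Chen, Y., Cheng, C. and Fan, J. (2021). Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. {\it Ann. Statist.} 49, 435--458.
\bibitem[Eldridge et al.(2018)]{EBW} Eldridge, J., Belkin, M. and Wang, Y. (2018). Unperturbed: spectral analysis beyond Davis--Kahan. {\it Algorithmic Learning Theory}. arXiv:1706.06516.
\bibitem[Erd\H{o}s et al.(2013)]{EKYY} Erd\H{o}s, L., Knowles, A., Yau, H.-T. and Yin, J. (2013). Spectral statistics of Erd\H{o}s--R\'enyi graphs I: local semicircle law. {\it Ann. Probab.} 41, 2279--2375.
\bibitem[F\"uredi and Koml\'os(1981)]{FK} F\"uredi, Z. and Koml\'os, J. (1981). The eigenvalues of random symmetric matrices. {\it Combinatorica} 1, 233--241.
\bibitem[Jin(2015)]{Jin} Jin, J. (2015). Fast community detection by SCORE. {\it Ann. Statist.} 43, 57--89.
\bibitem[Jin et al.(2017)]{JKL} Jin, J., Ke, Z. T. and Luo, S. (2017). Mixed membership estimation for social networks. arXiv:1708.07852.
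\bibitem[Ke and Wang(2022)]{KW} Ke, Z. T. and Wang, J. (2022). Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087.
\bibitem[Mao et al.(2021)]{MSC} Mao, X., Sarkar, P. and Chakrabarti, D. (2021). Estimating mixed memberships with sharp eigenvector deviations. {\it J. Amer. Statist. Assoc.} 116, 1928--1940.
\bibitem[Wang et al.(2024)]{WBF} Wang, R., Baranwal, A. and Fountoulakis, K. (2024). Analysis of corrected graph convolutions. arXiv:2405.13987.
\end{thebibliography}
}

\appendix

\section{The Oracle Case}\label{app:oracle}

Let $Q$ be the $K\times K$ matrix whose $k$th column is $(1,v_k')'$, and let $d=\max_i\sum_j\Omega_{ij}$.

\begin{lemma}\label{lem:oracle}
Under Assumptions 1--4, $\Omega$ has rank $K$, and the following hold for a suitable sign of $\xi_1$.
\begin{itemize}
\item[(a)] $\lambda_1-|\lambda_2|\ge c_1\lambda_1>0$, and $|\lambda_k|\asymp\beta_n\|\theta\|^2/K$ for $2\le k\le K$.
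\item[(b)] $b_1(k)\asymp1/\|\theta\|$ and $\xi_1(i)\asymp\theta_i/\|\theta\|$. Hence $\|\xi_1\|_\infty\le C\rho\,\xi_1(i)$ for every $i$.
\item[(c)] All singular values of $Q$ are $\asymp\sqrt K$. Hence $\|v_k\|,\|r_i\|\le C\sqrt K$ and $\|e_i'\Xi\|\le C\sqrt K\,\xi_1(i)$.
\end{itemize}
\end{lemma}

\noindent{\it Proof of Lemma~\ref{lem:oracle}}: Put $Z=\Theta\Pi$, so that $Z'Z=\|\theta\|^2G/K$ is invertible. The nonzero eigenvalues of $\Omega=ZPZ'$ are those of $PZ'Z=\|\theta\|^2PG/K$. Assumption 3 now gives the rank and (a).

From $B'Z'ZB=\Xi'\Xi=I$ we get $BB'=(Z'Z)^{-1}$, so all singular values of $B$ are $\asymp\sqrt K/\|\theta\|$. In particular, $\|b_1\|\asymp\sqrt K/\|\theta\|$. Cancelling $Z$ in $\Omega Zb_1=\lambda_1Zb_1$ gives $PZ'Zb_1=\lambda_1b_1$. As $\lambda_1$ is simple, $b_1$ is a multiple of $\eta_1$, and we choose the sign to make it positive. Its entries are comparable by Assumption 4, so each is $\asymp1/\|\theta\|$. Since $\xi_1(i)=\theta_i\pi_i'b_1$, (b) follows.

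Finally, (c) holds because $Q=B'\diag(b_1)^{-1}$ and $(1,r_i')'=Qw_i$. \qed

\begin{lemma}\label{lem:snr}
Under Assumptions 1--4,
\[
\frac{\sqrt{d\log n}}{|\lambda_K|}\le\frac{C\gamma_n}{\rho},\qquad
\frac{\sqrt{d\log n}}{\lambda_1}\le\frac{C\gamma_n}{\sqrt K},\qquad
\log n\le C\gamma_n^2\,d .
\]
\end{lemma}

\noindent{\it Proof of Lemma~\ref{lem:snr}}: Since $\Omega_{ij}\le C\theta_i\theta_j$, we have $d\le C\theta_{\max}\|\theta\|_1$. The first claim follows from \eqref{eq:err} and Lemma~\ref{lem:oracle}(a).

Next, use $\lambda_1\xi_1(i)=\sum_j\Omega_{ij}\xi_1(j)$ at a node maximizing $\xi_1(i)$, and again at a node whose row sum is $d$. By Lemma~\ref{lem:oracle}(b), this gives $\lambda_1\le d\le C\rho\lambda_1$. Also, $\|\theta\|^2\le\theta_{\max}\|\theta\|_1$ implies $err_n^2\ge\rho^2\log(n)/\|\theta\|^2$, so
\[
\gamma_n^2\lambda_1\ge\gamma_n^2|\lambda_K|\ge C^{-1}K\beta_n^{-1}\rho^2\log n\ge C^{-1}K\rho\log n .
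\]
Therefore $d\log(n)/\lambda_1^2\le C\rho\log(n)/\lambda_1\le C\gamma_n^2/K$, and $\log n\le C\gamma_n^2\lambda_1\le C\gamma_n^2d$. \qed

\section{Spectral Analysis of $A$}\label{app:spectral}

\subsection{The powers of the noise matrix}

In this subsection, $E$ and $d$ are generic.

\begin{lemma}\label{lem:walks}
Let $n\ge3$, and let $E$ be a symmetric $n\times n$ matrix with entries in $[-1,1]$. Suppose its diagonal is non-random, and its entries above the diagonal are independent with mean zero and variances $\sigma_{ij}^2=\sigma_{ji}^2$. Let $d\ge\max\{\log n,\,\max_i\sum_{j\ne i}\sigma_{ij}^2\}$ and $\tau=240\sqrt{d\log n}$. For any non-random matrix $U$ with $n$ rows, with probability at least $1-2n^{-4}$,
\[
\|E\|\le\tau\qquad\text{and}\qquad\|E^sU\|_\ti\le\tau^s\|U\|_\ti\quad\text{for all integers }s\ge0 .
\]
\end{lemma}

\noindent{\it Proof of Lemma~\ref{lem:walks}}: We may assume $\|U\|_\ti=1$. First, we show that for every node $i$, every $s\ge1$ and every even $p\ge2$,
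\begin{equation}\label{eq:moment}
\mathbb E\|e_i'E^sU\|^p\le\bigl(4m\max\{d,m\}\bigr)^{m/2},\qquad\text{where }m=sp .
\end{equation}
The row $e_i'E^sU$ is the sum of $E_{ii_1}E_{i_1i_2}\cdots E_{i_{s-1}i_s}\,e_{i_s}'U$ over all walks $(i,i_1,\ldots,i_s)$, with loops allowed. Hence $(\|e_i'E^sU\|^2)^{p/2}$ is a sum over $p$-tuples of such walks. Each term is a product of $m$ entries of $E$, one per step, times $p/2$ inner products of rows of $U$. The inner products are non-random and lie in $[-1,1]$.

List the $m$ steps in order, one walk after another. Call a step {\it new} if it uses an edge $\{a,b\}$, $a\ne b$, that no earlier step has used. Call it {\it old} otherwise. A term has mean zero unless each of its non-loop edges is used at least twice. In that case there are at most $m/2$ new steps, and the mean is bounded in absolute value by the product of $\sigma_{ab}^2$ over the new steps.

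Fix the positions of the new steps, say $f$ of them. Sum this product over the endpoints of the steps, from the last step back to the first. The starting point of each step is determined by the earlier steps, so a new step contributes a factor of at most $d$. An old step ends at $i$ or at the endpoint of an earlier step, so it contributes a factor of at most $m$. Thus
\[
\mathbb E\|e_i'E^sU\|^p\le\sum_{f\le m/2}\binom mf d^fm^{m-f}\le2^m\bigl(m\max\{d,m\}\bigr)^{m/2},
\]
which is \eqref{eq:moment}.

Next, let $\ell=\lceil\log n\rceil$ and $t=32e\sqrt{d\log n}$. For each $1\le s\le\ell$, choose an even $p$ with $6\ell\le sp\le8\ell$. Then $m\le16\log n\le16d$, so the right side of \eqref{eq:moment} is at most $(t/e)^m$. Markov's inequality gives $\mathbb P(\|e_i'E^sU\|>t^s)\le e^{-m}\le n^{-6}$. Take a union bound over $i$ and $s$, for both $U$ and $I_n$. With probability at least $1-2n^{-4}$,
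\[
\|E^sU\|_\ti\le t^s\quad\text{and}\quad\|E^s\|_\ti\le t^s,\qquad1\le s\le\ell .
\]

Last, work on this event and note that $\sqrt n\le e^{\ell/2}$. By symmetry, $\|E\|^\ell=\|E^\ell\|\le\sqrt n\,t^\ell$, so $\|E\|\le\sqrt e\,t$. For $s>\ell$, we get $\|E^sU\|_\ti\le\|E\|^s\|U\|\le(\sqrt e\,t)^s\sqrt n\le(et)^s$. Since $et\le\tau$, the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:rows}}\label{app:rows}

Return to $E=A-\Omega$, and take $c_0$ small. Then $d\ge\log n$ by Lemma~\ref{lem:snr}. The entries of $E$ are bounded by $L=\max\{1,\max_i\Omega_{ii}\}\le C$, and $\mathrm{Var}(E_{ij})\le\Omega_{ij}$. Apply Lemma~\ref{lem:walks} to $E/L$, with $U=\Xi$ and with $U=\xi_1$. For $\tau=240L\sqrt{d\log n}$, with probability at least $1-4n^{-4}$,
\begin{equation}\label{eq:event}
\|E\|\le\tau,\qquad\|E^s\Xi\|_\ti\le\tau^s\|\Xi\|_\ti,\qquad\|E^s\xi_1\|_\infty\le\tau^s\|\xi_1\|_\infty\qquad(s\ge0).
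\end{equation}
The rest of the argument is deterministic, on this event. By Lemma~\ref{lem:snr},
\begin{equation}\label{eq:eps}
\eps:=\tau/|\lambda_K|\le C\gamma_n/\rho,\qquad\eps_1:=\tau/\lambda_1\le C\gamma_n/\sqrt K .
\end{equation}
Note that $\eps_1\le\eps$, and that the choice of $c_0$ makes $\eps$ as small as we wish.

Weyl's inequality says that the ordered eigenvalues of two symmetric matrices differ by at most the spectral norm of their difference, and likewise for the singular values. Thus $\bigl||\hat\lambda_k|-|\lambda_k|\bigr|\le\tau$. Also, the largest eigenvalue of $A$ is at least $\lambda_1-\tau$ and the smallest is at least $-|\lambda_2|-\tau$, so $\hat\lambda_1>0$ by Lemma~\ref{lem:oracle}(a). Hence
\begin{equation}\label{eq:weyl}
|\hat\lambda_1-\lambda_1|\le\tau,\qquad\|\hat\Lambda_0\|\le2|\lambda_2|,\qquad\tau\|\hat\Lambda^{-1}\|\le2\eps\le1/2 .
\end{equation}
Put $M=\Lambda\Xi'\hat\Xi\hat\Lambda^{-1}$. The eigenvalue equation $\hat\Xi\hat\Lambda=(\Omega+E)\hat\Xi$ gives the first equality below, and iterating it gives the second:
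\begin{equation}\label{eq:series}
\hat\Xi=\Xi M+E\hat\Xi\hat\Lambda^{-1}=\Xi M+\sum_{s\ge1}E^s\,\Xi M\hat\Lambda^{-s}.
\end{equation}

\medskip
{\it First, we study $M$.} By the first equality, $\Xi M=\hat\Xi+O(\eps)$. Both $\Xi$ and $\hat\Xi$ have orthonormal columns, so
\begin{equation}\label{eq:nearorth}
M'M=I+O(\eps),\qquad M=\Xi'\hat\Xi+O(\eps).
\end{equation}
We locate the first column $\mu=Me_1$ by the usual eigen-gap argument. We have $\|(\hat\lambda_1I-\Omega)\hat\xi_1\|=\|E\hat\xi_1\|\le\tau$, and the eigenvalues of $\hat\lambda_1I-\Omega$ on the invariant subspace $\xi_1^\perp$ are at least $c_1\lambda_1/2$. So the component of $\hat\xi_1$ in $\xi_1^\perp$ is $O(\eps_1)$. We may assume $\xi_1'\hat\xi_1\ge0$, since negating $\hat\xi_1$ negates every $\hat r_i$, which is undone by negating $H$. Then $\hat\xi_1=\xi_1+O(\eps_1)$. As $\Xi\mu=\hat\xi_1-E\hat\xi_1/\hat\lambda_1$,
\begin{equation}\label{eq:mu}
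\|\mu-e_1\|=\|\Xi\mu-\xi_1\|\le C\eps_1 .
\end{equation}
The first row of $M$ is therefore $e_1'M=\mu'M+O(\eps)=e_1'M'M+O(\eps)=e_1'+O(\eps)$. So $M=\diag(1,M_0)+O(\eps)$, where the lower right block $M_0$ satisfies $M_0'M_0=I+O(\eps)$. Let $H_0$ be the orthogonal factor in the polar decomposition of $M_0$. Then
\begin{equation}\label{eq:M}
M=\diag(1,H_0)+O(\eps).
\end{equation}
For later use, compare the lower right blocks in $M\hat\Lambda=\Lambda\,\Xi'\hat\Xi$. Since $\Lambda$ and $\hat\Lambda$ are diagonal, \eqref{eq:nearorth} and \eqref{eq:M} give $(H_0+O(\eps))\hat\Lambda_0=\Lambda_0(H_0+O(\eps))$. By \eqref{eq:weyl},
\begin{equation}\label{eq:commute}
\|H_0\hat\Lambda_0-\Lambda_0H_0\|\le C\eps|\lambda_2| .
\end{equation}

\medskip
{\it Next, we sum the series.} Fix a node $i$. By \eqref{eq:event}, \eqref{eq:weyl} and $\|M\|\le C$, row $i$ of the $s$th term in \eqref{eq:series} has norm at most $C(2\eps)^s\|\Xi\|_\ti$. By Lemma~\ref{lem:oracle}, $\|\Xi\|_\ti\le C\sqrt K\|\xi_1\|_\infty\le C\sqrt K\rho\,\xi_1(i)$. Summing over $s\ge1$ and using \eqref{eq:M} and \eqref{eq:eps}, we obtain
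\begin{equation}\label{eq:num}
\|e_i'(\hat\Xi_0-\Xi_0H_0)\|\le C\eps\|\Xi\|_\ti\le C\sqrt K\gamma_n\,\xi_1(i).
\end{equation}
For the first column we save the factor $\sqrt K$. Write $\Xi\mu=\xi_1+\Xi(\mu-e_1)$. By \eqref{eq:event}, \eqref{eq:mu} and $\sqrt K\eps_1\le C$,
\[
\|E^s\Xi\mu\|_\infty\le\tau^s\bigl(\|\xi_1\|_\infty+C\eps_1\|\Xi\|_\ti\bigr)\le C\tau^s\|\xi_1\|_\infty .
\]
The first column of \eqref{eq:series} now gives
\begin{equation}\label{eq:den}
|\hat\xi_1(i)-\xi_1(i)|\le C\eps_1\|e_i'\Xi\|+C\eps\|\xi_1\|_\infty\le C(\sqrt K\eps_1+\rho\eps)\,\xi_1(i)\le C\gamma_n\,\xi_1(i).
\end{equation}

\medskip
{\it Last, we take ratios.} By \eqref{eq:den}, $\hat\xi_1(i)\ge\xi_1(i)/2$. The untruncated ratio $\tilde r_i=\hat\Xi_0'e_i/\hat\xi_1(i)$ satisfies
\[
\hat\xi_1(i)\,(H_0\tilde r_i-r_i)=H_0(\hat\Xi_0-\Xi_0H_0)'e_i-\bigl(\hat\xi_1(i)-\xi_1(i)\bigr)r_i .
\]
By \eqref{eq:num}, \eqref{eq:den} and $\|r_i\|\le C\sqrt K$, we get $\|H_0\tilde r_i-r_i\|\le C\sqrt K\gamma_n=C\delta_n$. In particular, $\|\tilde r_i\|\le C\sqrt K\le T$ for large $n$, so $\hat r_i=\tilde r_i$. This proves \eqref{eq:rows} with $H=H_0$. \qed

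\section{Rate of Convergence: Proof of Theorem~\ref{thm:main}}\label{app:rate}

We always have $\|\hat\pi_i-\pi_i\|\le\|\hat\pi_i-\pi_i\|_1\le2$. So the first claim implies the second, with remainder $16n^{-4}$. The third then follows because $err_n^2\asymp\log(n)/(n\bar\theta^2)$ when $\rho\le C$.

The first claim is trivial if $\delta_n$ exceeds a positive constant. We may therefore assume that $\delta_n$ is below a small constant, and in particular that $\gamma_n\le c_0$. Work on the event \eqref{eq:event}. Let $H$ be the matrix in Definition 1, and put $u_k=H\hat v_k$. Then
\begin{equation}\label{eq:inputs}
\max_i\|H\hat r_i-r_i\|\le C\delta_n,\qquad\max_k\|u_k-v_k\|\le C\delta_n .
\end{equation}

\medskip
{\it First, consider $\hat w_i$.} Let $\hat Q$ have columns $(1,u_k')'$. Then $\|\hat Q-Q\|\le C\sqrt K\delta_n$. By Lemma~\ref{lem:oracle}(c), $\hat Q$ is invertible and $\|\hat Q^{-1}\|\le C/\sqrt K$. The definition of $\hat w_i$ and \eqref{eq:simplex} give
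\[
\hat Q(\hat w_i-w_i)=\begin{pmatrix}0\\ H\hat r_i-r_i-\sum_kw_i(k)(u_k-v_k)\end{pmatrix}=O(\delta_n).
\]
Hence
\begin{equation}\label{eq:w}
\|\hat w_i-w_i\|_1\le\sqrt K\|\hat w_i-w_i\|\le C\delta_n .
\end{equation}

\medskip
{\it Next, consider $\hat b_1$.} Both $H'r_i$ and $H_0'r_i$ are within $C\delta_n$ of $\hat r_i$. Since $\Xi_0$ has orthonormal columns and rows $\xi_1(i)r_i'$,
\[
\|H-H_0\|_F^2=\|\Xi_0(H-H_0)\|_F^2=\sum_i\xi_1(i)^2\|(H-H_0)'r_i\|^2\le C\delta_n^2 .
\]
Together with \eqref{eq:weyl}, \eqref{eq:commute} and $\eps\le C\delta_n$, this gives $\|H\hat\Lambda_0H'-\Lambda_0\|\le C\delta_n|\lambda_2|$. By \eqref{eq:simplex},
\[
\hat\lambda_1+\hat v_k'\hat\Lambda_0\hat v_k-b_1(k)^{-2}=(\hat\lambda_1-\lambda_1)+u_k'(H\hat\Lambda_0H'-\Lambda_0)u_k+(u_k-v_k)'\Lambda_0(u_k+v_k).
\]
We have $|\hat\lambda_1-\lambda_1|\le\tau\le\eps|\lambda_2|$ and $\|u_k\|,\|v_k\|\le C\sqrt K$. So each term on the right is $O(\delta_nK|\lambda_2|)=O(\delta_n\|\theta\|^2)$. As $b_1(k)^{-2}\asymp\|\theta\|^2$, the estimate $\hat b_1(k)$ is well defined and
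\begin{equation}\label{eq:b}
\bigl|1/\hat b_1(k)-1/b_1(k)\bigr|\le C\delta_n\|\theta\| .
\end{equation}

\medskip
{\it Last, consider $\hat\pi_i$.} Put $\pi_i^*(k)=w_i(k)/b_1(k)\ge0$. Then $\pi_i=\pi_i^*/\|\pi_i^*\|_1$ by \eqref{eq:simplex}, and $\|\pi_i^*\|_1\asymp\|\theta\|$. Taking the positive part of a number does not increase its distance from a nonnegative number. So \eqref{eq:w} and \eqref{eq:b} give
\[
\|\hat\pi_i^*-\pi_i^*\|_1\le\sum_k\frac{|\hat w_i(k)-w_i(k)|}{\hat b_1(k)}+\sum_kw_i(k)\Bigl|\frac1{\hat b_1(k)}-\frac1{b_1(k)}\Bigr|\le C\delta_n\|\theta\| .
\]
Also $\hat\pi_i^*\ne0$, because the entries of $\hat w_i$ sum to one. By the triangle inequality, for every $i$,
\[
\|\hat\pi_i-\pi_i\|_1\le\frac{2\|\hat\pi_i^*-\pi_i^*\|_1}{\|\pi_i^*\|_1}\le C\delta_n .
\]
This is the first claim. \qed

\end{document}
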